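\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\ts}[1]{\bm{\mathcal{#1}}}
\newcommand{\Yt}{\widetilde{\ts{Y}}}
\newcommand{\Yh}{\widehat{\ts{Y}}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\jz}{\langle z\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Near-Best Fitting of Multidimensional Modal Signals Without Separation, Using Near-Linearly Many Modes in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the least-squares fitting of an $R$-dimensional ($R$-D) array of $M$ samples by complex exponentials (modes), which may be damped, undamped or growing. The array is arbitrary. In particular, its modes need not be separated or distinct along any dimension. We first prove an approximate $R$-D analogue of the theorem of Adamyan, Arov and Krein. If each dimension has at least $R+3$ samples, then $(CR)^RF$ modes fit the array to within $M^{CR^2}$ times the $(F+1)$th singular value of a multilevel Hankel matrix, plus any positive tolerance, where $C$ is an absolute constant. The modes are obtained, already paired, from the common roots of $R$ random polynomials. A multigrid stage then brings the error down to $1+\varepsilon$ times that of the best $F$-mode fit, plus any positive tolerance, with $O_R(F\log^{5R}(M/\varepsilon))$ modes and for all array sizes. For fixed $R$, the expected cost is polynomial in exact arithmetic with exact eigendecompositions. The bounds on the cost and on the number of modes depend neither on the tolerance nor on the signal-to-noise ratio. Finally, in white Gaussian noise, the squared error on the signal is with high probability within a polylogarithmic factor of the Cram\'er-Rao value.
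\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ums} of multidimensional complex exponentials describe the data of nuclear magnetic resonance spectroscopy, channel sounding and radar. In white Gaussian noise, maximum likelihood amounts to finding the sum of $F$ modes closest to the data. This problem is nonconvex, and it is badly conditioned when modes are close.

Subspace methods such as MUSIC~\cite{Schmidt} and root-MUSIC~\cite{Barabell} replace it with linear algebra. In several dimensions, the noise-free theory is well developed~\cite{Kunis,Mourrain}. With noise, the guarantees for MUSIC depend on the geometry of the modes, typically through a minimum separation~\cite{Liao,FL}.

Sparse methods select modes from a dictionary. Sahnoun, Djermoune, Brie and Comon~\cite{SDBC} combined simultaneous one-dimensional (1-D) pursuits with a multigrid refinement of frequencies and damping factors. They proved convergence for a single tone. For several tones they assume distinct frequencies along one dimension, and they show that the residual does not increase. They identify the coherence of the refined dictionary as the obstacle to a convergence proof. The exact recovery results of~\cite{Elvira} for continuous dictionaries concern a different class of kernels.

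Without separation the individual modes cannot be estimated stably, but the signal can. In one dimension this is shown in~\cite{CKPS,Cai} for undamped modes, and in~\cite{Ostrovskii} for arbitrary modes by adaptive filtering. There is also a classical structural result. By the theorem of Adamyan, Arov and Krein (AAK)~\cite{AAK}, the $(F+1)$th singular value of a Hankel operator is its distance to the Hankel operators of rank at most $F$. Beylkin and Monz\'on~\cite{BM} turned this into a method for finite records, with modes taken from the roots of a singular vector. Andersson, Carlsson and de Hoop~\cite{ACH} carried that approach to two dimensions, and theirs is the closest earlier work. To our knowledge, no bound linear in $F$ on the number of modes needed has been proved for $R\ge2$. Treating each dimension separately leads to a product grid with about $F^R$ modes.

Our aim is an $R$-D method that competes with the best $F$-mode fit on every input, with a number of modes nearly linear in $F$. There are three contributions.
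\begin{enumerate}
\item When every dimension has at least $R+3$ samples, the $(F+1)$th Hankel singular value controls the error of approximation by $(CR)^RF$ modes, up to a factor $M^{CR^2}$ (Theorem~\ref{th:aak} and Corollary~\ref{cor:aak}). For the Hankel matrix used here, a factor of the form $(CR)^R$ is necessary.
\item For all array sizes, a randomized algorithm returns $O_R(F\log^{5R}(M/\varepsilon))$ modes whose error is at most $1+\varepsilon$ times the best $F$-mode error, plus an arbitrary tolerance $\tau>0$ (Theorem~\ref{th:main}). For fixed $R$, its expected cost in exact arithmetic has a polynomial bound independent of $\tau$.
\item In white Gaussian noise of variance $\sigma^2$, this algorithm estimates any $F$-mode signal with squared error $O_R(\sigma^2F\log^{8R+1}M)$, with probability at least $1-1/M$ (Theorem~\ref{th:noise}).
\end{enumerate}
These guarantees concern the fitted signal. The returned modes outnumber the true ones, may be growing, and are not claimed to estimate them one by one.

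The first result rests on a count of the roots of random polynomials, a maximum principle along algebraic curves, and Skoda's division theorem~\cite{Skoda}. The argument is a quantitative counterpart of two facts of local algebra, Lech's inequality~\cite{Lech} and the Brian\c{c}on--Skoda theorem~\cite{BS}.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:roots} describes the selection of roots, which is analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:multigrid} adds the multigrid stage. Section~\ref{sec:crlb} treats Gaussian noise, and Section~\ref{sec:conclusion} concludes.

\section{Notation and Problem Statement}\label{sec:problem}

\subsection{Notation}
Tensors have size $M_1\times\cdots\times M_R$ with $M_r\ge2$. We put $M=\prod_rM_r$ and $D=(M_1-1,\dots,M_R-1)$. Entries are indexed by multi-indices $0\le m\le D$, and $\|\cdot\|$ is the Frobenius norm. We also use the following conventions.
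\begin{itemize}
\item $\mathcal P_d$ is the space of polynomials of degree at most $d_r$ in $z_r$ for each $r$. For a polynomial $f$, $\|f\|$ is the Euclidean norm of its coefficients.
\item For a vector of polynomials $g$, $|g(z)|$ is the Euclidean norm of its value at $z$.
\item $\jz^d=\prod_r\max(1,|z_r|)^{d_r}$. A scalar in the exponent applies to every coordinate.
\item $C$ and $c$ are positive absolute constants, and $C_R$ depends only on $R$. Their values may change from line to line. The imaginary unit is $\jj$.
\end{itemize}

\subsection{Problem Formulation}
The \emph{mode} with parameter $z\in\C^R$ is the tensor $\ts A(z)$ with entries $z^m=z_1^{m_1}\cdots z_R^{m_R}$. Given a tensor $\Yt$ and $F\ge1$, the best $F$-mode error is
\begin{equation}
E_F=\inf_{c_f\in\C,\ a_f\in\C^R}\Big\|\Yt-\sum_{f=1}^Fc_f\ts A(a_f)\Big\|.
\end{equation}
We seek a short sum of modes whose error is close to $E_F$. The infimum can be zero without being attained, which is why a tolerance $\tau>0$ appears in the statements.

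\section{Mode Selection from the Noise Subspace}\label{sec:roots}

\subsection{Polynomial Formulation of the Data}
Until Section~\ref{sec:short} we assume $M_r\ge R+3$ for all $r$. Put
\begin{equation}
d_r=\Big\lfloor\frac{D_r}{R+2}\Big\rfloor,\quad N=\prod_r(d_r+1),\quad k=2R+4.
\end{equation}
Then
\begin{equation}\label{eq:degrees}
d_r\ge1,\qquad (R+2)d_r\le D_r\le kd_r.
\end{equation}
The data define a linear functional $\ell(f)=\sum_m\tilde y(m)f_m$ on $\mathcal P_D$. Under the same pairing, $\ts A(z)$ gives the evaluation $f\mapsto f(z)$.

Let $\mathbf H$ be the multilevel Hankel matrix with entries $\tilde y(n+m)$, with rows $0\le n\le D-d$ and columns $0\le m\le d$. Its singular values are $s_1\ge\dots\ge s_N$, and we set $s_i=0$ for $i>N$. Identifying polynomials with their coefficient vectors, we have
\begin{equation}\label{eq:hankel}
\ell(gh)=h^{\mathsf T}\mathbf Hg,\qquad g\in\mathcal P_d,\ h\in\mathcal P_{D-d}.
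\end{equation}
The Hankel matrix of a sum of $F$ modes has rank at most $F$, and each sample occurs at most $N$ times in $\mathbf H$. Hence
\begin{equation}\label{eq:easy}
s_{F+1}\le\sqrt M\,E_F.
\end{equation}

\subsection{Random Polynomials and Their Roots}
Replacing $F$ by $\min(F,N)$ does not change $s_{F+1}$, so we assume $F\le N$. The \emph{noise subspace} $\mathcal G\subset\mathcal P_d$ is spanned by the last $N-F$ right singular vectors of $\mathbf H$.

We give $\mathcal P_d$ a second norm, $\|g\|_w^2=\sum_m|g_m|^2/w_m$, with
\begin{equation}
w_m=\prod_r(m_r+1)(d_r+1-m_r)\in[1,N^2].
\end{equation}
These weights avoid a logarithmic loss in Lemma~\ref{lem:count}. Let $q_1,\dots,q_N$ be an orthonormal basis for this norm such that $q_{F+1},\dots,q_N$ span $\mathcal G$. Then
\begin{equation}
K(z):=\sum_i|q_i(z)|^2=\sum_mw_m|z^m|^2
\end{equation}
satisfies
\begin{equation}\label{eq:K}
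\jz^d\le\sqrt{K(z)}\le M^{3/2}\jz^d.
\end{equation}

Fix $\lambda>0$ with $\lambda\ge s_{F+1}$, and put $\eta=\lambda/(s_1+2\lambda)$. Define $\phi=(\phi_1,\dots,\phi_N)^{\mathsf T}$ by $\phi_i=\eta q_i$ for $i\le F$ and $\phi_i=q_i$ for $i>F$. Since $\|q_i\|\le N$ and $\eta s_1\le\lambda$, (\ref{eq:hankel}) gives
\begin{equation}\label{eq:annih}
|\ell(\phi_ih)|\le\lambda N\|h\|\quad\text{for all } i\text{ and } h\in\mathcal P_{D-d}.
\end{equation}
The function
\begin{equation}
p(z)=|\phi(z)|^2/K(z)\in(0,1]
\end{equation}
is a regularized MUSIC null spectrum, defined for all frequencies and damping factors.

\medskip\noindent\textbf{Algorithm 1} (root selection). \emph{Input:} $\Yt$, $F$, $\lambda$.
\begin{enumerate}
\item Draw an $R\times N$ matrix $\Xi$ of independent standard complex Gaussian variables, and put $g=\Xi\phi$.
\item Solve $g_1=\dots=g_R=0$. Keep the set $Z$ of roots $\zeta$ with $p(\zeta)\le1/2$.
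\item Fit $\Yt$ by least squares on the tensors $\partial^\alpha\ts A(\zeta)$, with $\zeta\in Z$ and $|\alpha|\le k$.
\item Replace each derivative by a forward difference quotient, with a step $\Delta$ so small that the fit moves by at most $\lambda$. Return the result $\Yh_1$.
\end{enumerate}

Step 4 replaces each root by the small grid $\{\zeta+\Delta\alpha:|\alpha|\le k\}$. The change in the fit is a polynomial in $\Delta$ that vanishes at $0$, so a suitable $\Delta$ can be read from its coefficients.

\section{Analysis of the Root Selection}\label{sec:analysis}

We work on the product $\Sp$ of $R$ Riemann spheres. The change of chart $z_r\mapsto1/z_r$ reverses the coefficients of polynomials and preserves the weights $w_m$. Thus $p$ is smooth on $\Sp$, and the functions
\[
[f]=\frac{|f|}{\jz^D}\ \ (f\in\mathcal P_D),\qquad [g]=\frac{|g|}{\jz^d},\qquad[\phi]=\frac{|\phi|}{\jz^d}
\]
are continuous on $\Sp$ and have the same form in every chart.

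The $\phi_i$ form a basis of $\mathcal P_d$ and $d_r\ge1$, so $\phi$ embeds $\Sp$ in projective space. By Bertini's theorem, the roots of $g$ in $\Sp$ are almost surely finite in number, simple, and contained in $\C^R$. We assume this from now on.

\subsection{Number of Selected Roots}
The system has $R!\prod_rd_r$ roots, but few of them are kept.

\begin{lemma}\label{lem:count}
$\mathbb E|Z|\le(CR)^RF$.
\end{lemma}
\begin{proof}
Put $u=1-p=(1-\eta^2)\sum_{i\le F}|q_i|^2/K$. Consider the smooth, closed, semipositive forms on $\Sp$
\[
\omega=\tfrac{\jj}{2\pi}\partial\bar\partial\log K,\qquad
\omega_\phi=\tfrac{\jj}{2\pi}\partial\bar\partial\log|\phi|^2.
\]
The expected counting measure of the roots of $\Xi\phi$ is $\omega_\phi^R$; this is the complex Crofton formula~\cite{EK,SZ}. Hence $\mathbb E|Z|\le2\int u\,\omega_\phi^R$.

Write $K=|\phi|^2+K'$, where $K'=uK$ is a nonzero sum of squared moduli of polynomials. Where $K'>0$, differentiation gives
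\[
\omega=p\,\omega_\phi+u\,\tfrac{\jj}{2\pi}\partial\bar\partial\log K'+\frac{\Pi}{pu},
\quad \Pi:=\tfrac{\jj}{2\pi}\partial p\wedge\bar\partial p.
\]
All three terms are semipositive. By continuity, on all of $\Sp$,
\begin{equation}\label{eq:forms}
p\,\omega_\phi\le\omega,\qquad\Pi\le pu\,\omega.
\end{equation}
Let $\Theta=\sum_{i=0}^{R-1}\omega_\phi^i\wedge\omega^{R-1-i}$, so that $\omega_\phi^R-\omega^R=\frac{\jj}{2\pi}\partial\bar\partial\log p\wedge\Theta$. Stokes' theorem and (\ref{eq:forms}) give
\[
\int(1-p^R)(\omega_\phi^R-\omega^R)=R\!\int p^{R-2}\,\Pi\wedge\Theta\le R^2\!\int u\,\omega^R.
\]
Since $u\le1-p^R\le Ru$, it follows that
\[
\int u\,\omega_\phi^R\le(R^2+R)\int u\,\omega^R.
\]
Appendix~\ref{app:weights} shows that
\begin{equation}\label{eq:weights}
\int\frac{|q|^2}{K}\,\omega^R\le C^RR!\,\|q\|_w^2\qquad(q\in\mathcal P_d).
\end{equation}
Summing over $q_1,\dots,q_F$ gives $\int u\,\omega^R\le C^RR!\,F$, and the lemma follows.
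\end{proof}

\subsection{Polynomials That Vanish at the Selected Roots}
The roots may be arbitrarily close to one another, and we never estimate their distances. We only need a level set of $p$ on which $g$ is not too small.

\begin{lemma}\label{lem:level}
There is a number $\delta\ge M^{-CR}$ such that, with probability at least $7/8$, $\|\Xi\|\le M^2$ and some $\vartheta\in(1/4,1/2)$ has the property that $[g]\ge\delta$ on $\{p=\vartheta\}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:level}.
\end{proof}

\begin{lemma}\label{lem:max}
Suppose that the event of Lemma~\ref{lem:level} holds. Let $f\in\mathcal P_D$ satisfy $\|f\|=1$ and $\partial^\alpha f(\zeta)=0$ for all $\zeta\in Z$ and $|\alpha|\le k$. Then
\begin{equation}\label{eq:dom}
[f]\le M^{CR^2}[\phi]^{R+2}\quad\text{on }\Sp.
\end{equation}
\end{lemma}
\begin{proof}
By the Cauchy--Schwarz inequality, $[f]\le\sqrt M$ everywhere. Let $\Omega=\{p<\vartheta\}$. Every root $\zeta$ in $\overline\Omega$ belongs to $Z$. Near such a root, $|g|$ is comparable to $|z-\zeta|$ and $f=O(|z-\zeta|^{k+1})$. Therefore
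\[
V=[f]/[g]^k
\]
extends continuously to $\overline\Omega$, with value $0$ at the roots. On $\partial\Omega$ we have $V\le\sqrt M\delta^{-k}$. We claim that this bound holds on $\overline\Omega$.

If it does not, $V$ attains a larger maximum $V^*$ at some $z^*\in\Omega$, which is not a root. A unitary recombination of $g_1,\dots,g_R$ does not change $V$, so we may assume that $g_2,\dots,g_R$ vanish at $z^*$. Let $\Gamma$ be an irreducible component through $z^*$ of $\{g_2=\dots=g_R=0\}\subset\Sp$. It is compact, connected, and of dimension at least one.

The set $\Gamma^*=\{z\in\Gamma\cap\overline\Omega:V(z)=V^*\}$ is closed. It contains no root and no point of $\partial\Omega$. Near each of its points we have, on $\Gamma$ and in a chart,
\[
\log V=\log|f/g_1^k|+\sum_r(kd_r-D_r)\log\max(1,|z_r|).
\]
The right side is plurisubharmonic by (\ref{eq:degrees}). By the maximum principle on analytic sets, $\Gamma^*$ is open in $\Gamma$, and so $\Gamma^*=\Gamma$. However, $\{g_1=0\}$ is a hyperplane section of $\Sp$, and it meets every subvariety of positive dimension. Thus $\Gamma$ contains a root. This contradiction proves the claim.

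Since $[g]\le M^2[\phi]$, we get $[f]\le\sqrt M(M^2/\delta)^k[\phi]^k$ on $\Omega$. Outside $\Omega$, (\ref{eq:K}) gives $[\phi]\ge\sqrt p\ge1/2$, so $[f]\le\sqrt M\,2^k[\phi]^k$. Finally, $[\phi]\le M^{3/2}$ and $k=2(R+2)$, which yields (\ref{eq:dom}).
\end{proof}

\subsection{Approximation Error}
We use Skoda's division theorem~\cite[Th.~1]{Skoda} in the following form, which is the case $\alpha=1+1/R$ of that result. Let $\phi_1,\dots,\phi_N$ and $f$ be entire functions on $\C^R$, with $N\ge R+1$, and let $\varphi$ be plurisubharmonic. Suppose that the Lebesgue integral
\[
I=\int_{\C^R}|f|^2|\phi|^{-2(R+2)}e^{-\varphi}
\]
is finite. Then there are entire functions $h_1,\dots,h_N$ with $f=\sum_i\phi_ih_i$ and
\begin{equation}\label{eq:skoda}
\int_{\C^R}|h|^2|\phi|^{-2(R+1)}e^{-\varphi}\le(R+1)I.
\end{equation}

\begin{theorem}\label{th:aak}
Let $M_r\ge R+3$ for all $r$. Let $\Yt$ be any tensor, let $F\ge1$, and let $\lambda>0$ satisfy $\lambda\ge s_{F+1}$. With probability at least $1/2$, Algorithm~1 returns a sum $\Yh_1$ of at most $(CR)^RF$ modes such that
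\begin{equation}
\|\Yt-\Yh_1\|\le M^{CR^2}\lambda.
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:count} and Markov's inequality, $|Z|\le(CR)^RF$ with probability at least $3/4$. Each root yields $\binom{k+R}{R}\le2^{3R+4}$ modes. Assume also the event of Lemma~\ref{lem:level}. Both events hold with probability at least $5/8$.

By duality, the residual norm in step 3 is the supremum of $|\ell(f)|$ over the polynomials $f$ of Lemma~\ref{lem:max}. It is zero if there are none. Take such an $f$, and apply Skoda's theorem with
\[
\varphi=2\log\jz^{D-(R+2)d+2}.
\]
This function is plurisubharmonic by (\ref{eq:degrees}), and $N\ge2^R\ge R+1$. By (\ref{eq:dom}),
\[
I=\int[f]^2[\phi]^{-2(R+2)}\jz^{-4}\le M^{CR^2},
\]
since $\int\jz^{-4}=(2\pi)^R$. Using $[\phi]\le M^{3/2}$ in (\ref{eq:skoda}), we obtain
\begin{equation}\label{eq:hbound}
\sum_i\int|h_i|^2\jz^{-2(D-d)-4}\le M^{CR^2}.
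\end{equation}
Monomials are orthogonal for this weight. In one variable, the integral of $|z|^{2m}\jz^{-2e-4}$ is infinite for $m>e$, and is at least $\pi/(m+1)$ for $m\le e$. So (\ref{eq:hbound}) implies $h_i\in\mathcal P_{D-d}$ and $\|h_i\|\le M^{CR^2}$. Now (\ref{eq:annih}) gives
\[
|\ell(f)|\le\sum_i|\ell(\phi_ih_i)|\le M^{CR^2}\lambda.
\]
Step 4 adds at most $\lambda$ to the error.
\end{proof}

Letting $\lambda$ decrease to $s_{F+1}$ and recalling (\ref{eq:easy}), we obtain an AAK-type statement.

\begin{corollary}\label{cor:aak}
If $M_r\ge R+3$ for all $r$, then every tensor satisfies
\[
M^{-CR^2}E_n\le s_{F+1}\le\sqrt M\,E_F\quad\text{for } n\ge(CR)^RF.
\]
\end{corollary}

The factor $(CR)^R$ has the right form for this matrix. Take $F=N$, so that $s_{F+1}=0$ for every tensor. If $E_n=0$ for every tensor, counting parameters gives $n(R+1)\ge M$. As all the $M_r$ grow, the resulting lower bound on $n/F$ tends to $(R+2)^R/(R+1)$. With any other window, the Hankel matrix has rank at most $\prod_r(M_r+1)/2$, and the same count gives at least $2^R/(R+1)$. Thus, for $R\ge2$, no choice of window allows $n=F$ in general.

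\subsection{Short Dimensions}\label{sec:short}
Both conclusions of Theorem~\ref{th:aak} can be checked. We therefore repeat Algorithm~1 until they hold, which takes at most two trials on average. The restriction on the sizes can then be removed.

\begin{corollary}\label{cor:short}
For all sizes and every $\tau>0$, an expected number $C_R$ of calls to Algorithm~1 yields a sum $\Yh_1$ of at most $C_RF$ modes with
\begin{equation}\label{eq:stage1}
\|\Yt-\Yh_1\|\le M^{C_R}(E_F+\tau).
\end{equation}
\end{corollary}
\begin{proof}
Call dimension $r$ short if $M_r\le R+2$. If all dimensions are short, the discrete Fourier expansion is exact and has at most $(R+2)^R$ modes. Otherwise, fixing the short indices gives at most $(R+2)^R$ slices, each with best $F$-mode error at most $E_F$. Apply Theorem~\ref{th:aak} to each slice, with $\lambda=s_{F+1}+\tau$ computed for that slice, and use (\ref{eq:easy}). The indicator of a value of the short indices is a sum of at most $(R+2)^R$ Fourier modes. Multiplying each fit by its indicator and summing gives $\Yh_1$.
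\end{proof}

\section{Multigrid Refinement}\label{sec:multigrid}

By (\ref{eq:stage1}), only a factor $M^{C_R}$ remains to be gained, whatever the signal-to-noise ratio. A fixed family of grids is enough for this.

\subsection{Multigrid Modal Dictionary}
We use a local Fourier frame~\cite{DGM} with Gevrey windows that shrink toward the ends of the record. A related construction appears in~\cite{Israel}. Fix $\psi\ge0$, supported in $[1/2,2]$, such that
\begin{equation}\label{eq:gevrey}
|\psi^{(n)}|\le C^{n+1}(n!)^2\quad\text{for all } n\ge0
\end{equation}
and $\sum_{i\ge0}\psi(2^{-i}t)^2=1$ for $t\ge1$. Such a function is obtained by normalizing the bump $\exp(-1/((t-\frac12)(2-t)))$.

In dimension $r$, consider the windows
\[
W(m)=\psi\big(2^{-i}(m+1)\big)\,\psi\big(2^{-i'}(M_r-m)\big),\quad i,i'\ge0,
\]
discarding those that vanish at every integer. Their squares sum to one on $0\le m<M_r$. The \emph{scale} of a window is $S=2^{\min(i,i')}$. Since $2^{\max(i,i')}$ is comparable to $M_r$, there are at most $C$ windows of each scale. A window is supported on at most $2S$ consecutive integers. Hence, over all windows, the vectors
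\[
b_\nu(m)=(2S)^{-1/2}W(m)e^{\jj\pi\nu m/S},\qquad\nu\in\mathbb Z/2S\mathbb Z,
\]
form a Parseval frame of $\C^{M_r}$ with at most $CM_r$ elements. Their outer products form a Parseval frame $\mathfrak B$ of at most $C_RM$ tensors.

Given an integer $Q\ge1$, attach to $b_\nu$ the 1-D mode parameters
\begin{equation}\label{eq:grid}
\exp\big((\mp l+\jj\pi\nu)/S\big),\qquad l=0,\dots,Q,
\end{equation}
with the minus sign when $i\le i'$ and the plus sign otherwise. Taking products attaches $(Q+1)^R$ modes to each $\ts B\in\mathfrak B$.

\begin{lemma}\label{lem:frame}
Put $\varrho=e^{-c\sqrt Q}$, for a suitable absolute constant $c$.
\begin{enumerate}
\item[(a)] Each $\ts B\in\mathfrak B$ is within $C_R\sqrt M\varrho$ of the span of its attached modes.
\item[(b)] If $\ts X$ is a sum of $n$ modes, there is a set $\Lambda_X\subset\mathfrak B$ with $|\Lambda_X|\le C_Rn(Q\log M)^R$ and
\[
\sum_{\ts B\notin\Lambda_X}|\langle\ts X,\ts B\rangle|\le C_RM^2\varrho\,\|\ts X\|.
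\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:frame}.
\end{proof}

\subsection{The Complete Algorithm}

\noindent\textbf{Algorithm 2.} \emph{Input:} $\Yt$, $F$, $\varepsilon$, $\tau$.
\begin{enumerate}
\item Compute $\Yh_1$ as in Corollary~\ref{cor:short}. Let $n_1$ be its number of modes, and put $\ts T=\Yt-\Yh_1$.
\item Set $Q=\lceil C_R\log^2(M/\varepsilon)\rceil$, with $C_R$ large enough. Let $n_2$ be the bound on $|\Lambda_X|$ in Lemma~\ref{lem:frame} for $n=F+n_1$, rounded up.
\item Let $\Lambda$ consist of the $\min(n_2,|\mathfrak B|)$ frame elements with the largest $|\langle\ts T,\ts B\rangle|$.
\item Return the least-squares fit $\Yh$ of $\Yt$ on the modes of $\Yh_1$ together with the modes attached to $\Lambda$.
\end{enumerate}

\begin{theorem}\label{th:main}
For every tensor $\Yt$ and all $F\ge1$, $0<\varepsilon\le1$ and $\tau>0$, Algorithm~2 returns a sum $\Yh$ of at most $C_RF\log^{5R}(M/\varepsilon)$ modes such that
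\begin{equation}
\|\Yt-\Yh\|\le(1+\varepsilon)E_F+\tau.
\end{equation}
\end{theorem}
\begin{proof}
The number of modes is at most $n_1+n_2(Q+1)^R$, which has the stated order.

Let $\ts Y^*$ be any sum of $F$ modes, and put $e=\|\Yt-\ts Y^*\|$. The tensor $\ts X=\ts Y^*-\Yh_1$ is a sum of $F+n_1$ modes, and $\|\ts T-\ts X\|=e$. Write $t_B=\langle\ts T,\ts B\rangle$. The Parseval property, the choice of $\Lambda$ and Lemma~\ref{lem:frame}(b) give
\begin{align*}
\Big\|\ts T-\sum_{\ts B\in\Lambda}t_B\ts B\Big\|
&\le\Big(\sum_{\ts B\notin\Lambda}|t_B|^2\Big)^{1/2}
\le\Big(\sum_{\ts B\notin\Lambda_X}|t_B|^2\Big)^{1/2}\\
&\le e+C_RM^2\varrho\,(\|\ts T\|+e).
\end{align*}
Since $\sum|t_B|\le C_R\sqrt M\|\ts T\|$, replacing each $\ts B\in\Lambda$ by its approximation from Lemma~\ref{lem:frame}(a) adds at most $C_RM\varrho\|\ts T\|$. The least-squares fit does at least as well. Taking the infimum over $\ts Y^*$ and using (\ref{eq:stage1}), we find
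\[
\|\Yt-\Yh\|\le E_F+M^{C_R}\varrho\,(E_F+\tau).
\]
The exponent here does not depend on $Q$. The constant in step 2 can therefore be chosen so that $M^{C_R}\varrho\le\varepsilon$.
\end{proof}

\subsection{Numerical Complexity}
We count exact arithmetic operations, and treat elementary functions, Gaussian draws, singular value decompositions and eigendecompositions as exact primitives. The system in Algorithm~1 is almost surely a generic square multihomogeneous system, with at most $M$ roots. For fixed $R$, it reduces to an eigenvalue problem of size polynomial in $M$~\cite{TMV}. All other steps are linear algebra or sorting.

For fixed $R$, the expected cost of Algorithm~2 is therefore polynomial in $M$ and $\log(1/\varepsilon)$, uniformly in $\tau$ and in the data. We make no claim about finite precision. The amplitudes produced by step 4 of Algorithm~1 can be large.

\section{Comparison with the Cram\'er-Rao Bound}\label{sec:crlb}

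Let $\Yt=\ts Y+\ts E$, where $\ts Y$ is a sum of $F$ modes and $\ts E$ is white complex Gaussian noise of variance $\sigma^2$. The Fisher matrix of this model is given in~\cite{SDBC}. When it is nonsingular, the tangent space of the model has complex dimension $(R+1)F$. The Cram\'er-Rao bound on the total squared error of an unbiased estimate of $\ts Y$ is then $\sigma^2(R+1)F$. The next result does not require nonsingularity.

\begin{theorem}\label{th:noise}
Run Algorithm~2 with $\varepsilon=1/M$ and any $0<\tau\le\sigma/M$. For every sum $\ts Y$ of $F$ modes, with probability at least $1-1/M$,
\begin{equation}
\|\Yh-\ts Y\|^2\le C_R\,\sigma^2F\log^{8R+1}M.
\end{equation}
\end{theorem}
\begin{proof}
Frame elements have norm at most one. By a union bound, with probability at least $1-1/M$, every $\ts B\in\mathfrak B$ satisfies $|\langle\ts E,\ts B\rangle|^2\le C_R\sigma^2\log M$. On this event $\|\ts E\|^2\le C_R\sigma^2M\log M$. Since $E_F\le\|\ts E\|$, Theorem~\ref{th:main} gives
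\[
\|\Yt-\Yh\|^2\le\|\ts E\|^2+C_R\sigma^2\log M.
\]
With $\ts X=\Yh-\ts Y$, expanding the square yields
\begin{equation}\label{eq:basic}
\|\ts X\|^2\le2|\langle\ts E,\ts X\rangle|+C_R\sigma^2\log M.
\end{equation}
The tensor $\ts X$ is a sum of $n\le C_RF\log^{5R}M$ modes. Apply Lemma~\ref{lem:frame}(b) with $Q$ a large multiple of $\log^2M$, and use the Cauchy--Schwarz inequality on $\Lambda_X$. This gives
\[
\sum_{\ts B}|\langle\ts X,\ts B\rangle|\le C_R(n\log^{3R}M)^{1/2}\|\ts X\|.
\]
Expanding $\langle\ts E,\ts X\rangle$ in the frame, we get $|\langle\ts E,\ts X\rangle|\le C_R\sigma(F\log^{8R+1}M)^{1/2}\|\ts X\|$. Substitution in (\ref{eq:basic}) completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In every fixed dimension, the best $F$-mode fit of an arbitrary array can be matched to within a factor $1+\varepsilon$ and any positive tolerance, with a polylogarithmic excess of modes. The expected cost is polynomial in exact arithmetic. A constant excess suffices if a polynomial factor in the error is accepted. Neither result needs separation or a pairing stage.

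The constants are large, and the algorithms have not been tested numerically. We do not know whether $O_R(F)$ modes can achieve a constant error factor in polynomial time, or whether the cost can be made nearly linear in $M$.

\appendices

\section{Proof of (\ref{eq:weights})}\label{app:weights}
The function $K$ is a product of radial functions of one variable. Hence $\omega=\sum_r\omega_r$, $\omega^R=R!\,\omega_1\wedge\dots\wedge\omega_R$, and distinct monomials are orthogonal for $\omega^R/K$. It suffices to show, in one variable and for $0\le m\le d$, that
\[
T_m:=\int\frac{w_m|z|^{2m}}{K}\,\omega\le C.
\]
Put $|z|^2=e^{-t}$ and $\pi_t(m)=w_me^{-tm}/K$, which is a probability distribution in $m$. Its variance $v(t)$ is the second derivative of $\log K$ in $t$. Therefore $T_m=\int_{\mathbb R}\pi_t(m)v(t)\,dt$. By the symmetry $m\mapsto d-m$, it is enough to bound the integral over $t>0$.

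Let $L=\min(d+1,1+1/t)$. The terms with $m\le(L-1)/2$ give $K\ge c(d+1)L^2$. Thus
\[
\pi_t(m)\le CL^{-2}(m+1)e^{-tm},
\]
and
\[
v(t)\le\sum_mm^2\pi_t(m)\le CL^{-2}\sum_{m=1}^dm^3e^{-tm}\le CL^2e^{-t}.
\]
The product is at most $C(m+1)e^{-t(m+1)}$, whose integral over $t>0$ is $C$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:level}}\label{app:level}
The space $\Sp$ is covered by the closed unit polydiscs of its $2^R$ charts. On each of them, the vector $(\sqrt{w_m}z^m)_m$ has norm at least one and is $RN^{5/2}$-Lipschitz for the distance $\max_r|z_r-z_r'|$. Its normalization is therefore $M^4$-Lipschitz, and so is the unitary image $(q_i/\sqrt K)_i$.

By Markov's inequality, $\|\Xi\|\le4\sqrt{RN}\le M^2$ with probability at least $15/16$. On this event, both $p$ and $\gamma=|g|/\sqrt K$ are $B$-Lipschitz, with $B=M^6$.

Put $\delta=(24B)^{-2R}/256$. In each polydisc, fix a $(\delta/B)$-net of at most $(3B/\delta)^{2R}$ points. Call a net point $x$ \emph{bad} if $p(x)\ge1/8$ and $\gamma(x)\le2\delta$. The variables $g_r(x)/\sqrt{K(x)}$ are independent complex Gaussians of variance $p(x)$. So $x$ is bad with probability at most $(32\delta^2)^R$, and the expected number of bad points is at most $(24B)^{2R}$. With probability at least $15/16$, there are at most $16(24B)^{2R}$ of them.

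Assume both events. If $p(z)\ge1/4$ and $\gamma(z)<\delta$, then a nearest net point $x$ is bad and $|p(z)-p(x)|\le\delta$. All such values $p(z)$ lie in a set of measure at most $32\delta(24B)^{2R}=1/8$. Choose $\vartheta\in(1/4,1/2)$ outside this set. On $\{p=\vartheta\}$ we then have $[g]\ge\gamma\ge\delta$, by (\ref{eq:K}). \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:frame}}\label{app:frame}
We use two standard facts. Bounds of the form (\ref{eq:gevrey}) are preserved by products and by analytic changes of variable on compact sets. For functions that are periodic or supported in a fixed interval, they imply Fourier decay $Ce^{-c\sqrt{|\xi|}}$, by repeated integration by parts.

Up to a reflection of the record, a window has the form $W(m)=\Psi((m+1)/S)$. Here $\Psi$ is supported in $[1/2,2]$ and satisfies (\ref{eq:gevrey}) with an absolute constant.

\emph{Part (a).} The function $x\mapsto\Psi(-\log x)$, extended by zero to $[-1,1]$, satisfies (\ref{eq:gevrey}). Its Chebyshev expansion truncated at degree $Q$ has uniform error at most $C\varrho$. Substituting $x=e^{-(m+1)/S}$ approximates $b_\nu$ entrywise, to within $C\varrho$, by a combination of the modes (\ref{eq:grid}). Outer products give (a).

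\emph{Part (b).} We first construct filters in one dimension. By Poisson summation, the discrete-time Fourier transform of $W$ is at most $CSe^{-c\sqrt{S|\theta|}}$ in modulus for $|\theta|\le\pi$. Hence the part of the spectrum of $b_\nu$ farther than $\pi Q/S$ from $\pi\nu/S$ has norm at most $C\varrho$.

Fix $\chi$ supported in $[-1/2,1/2]$, with $\chi(0)=1$ and satisfying (\ref{eq:gevrey}). With $\theta_0=\min(\pi,2\pi Q/S)$, put
\[
\beta_\nu(t)=e^{\jj\pi\nu t/S}\,\chi(t/S)\,\frac1{2\pi}\int_{-\theta_0}^{\theta_0}e^{\jj\theta t}\,d\theta,\qquad t\in\mathbb Z.
\]
The frequency response of $\beta_\nu$ is the indicator of an arc convolved with a kernel. This kernel has integral one, $L^1$ norm at most $C$, and $L^1$ norm at most $C\varrho$ beyond distance $\pi Q/S$. So the response is bounded by $C$. It is within $C\varrho$ of $1$ up to distance $\pi Q/S$ from $\pi\nu/S$, and within $C\varrho$ of $0$ from distance $3\pi Q/S$ on. Consequently $\|b_\nu*\beta_{\nu'}\|\le C$ for all $\nu,\nu'$, and
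\begin{equation}\label{eq:filters}
\begin{aligned}
\|b_\nu*\beta_\nu-b_\nu\|&\le C\varrho,\\
\|b_\nu*\beta_{\nu'}\|&\le C\varrho\quad\text{if }|\nu-\nu'|\ge4Q,
\end{aligned}
\end{equation}
where the distance is cyclic. On the support of $W$, both $m+1$ and $M_r-m$ exceed $S/2$, while $\beta_\nu$ is supported in $|t|<S/2$. All these convolutions are therefore supported inside the record.

Now fix one window in each dimension. For a multi-index $\nu$, let $\ts B_\nu$ and $\beta_\nu$ denote the corresponding outer products. Call $\nu$ and $\nu'$ \emph{far} if they differ by at least $4Q$ in some coordinate. We may assume $\|\ts X\|=1$. We may also assume $n\le M$, since every tensor is a sum of $M$ modes. Consider the matrix
\[
G_{\nu\nu'}=\langle\ts X,\ts B_\nu*\beta_{\nu'}\rangle
=\sum_{m,t}x(m+t)\,\overline{\ts B_\nu(m)}\,\overline{\beta_{\nu'}(t)}.
\]
For a single mode the double sum factors, so $G$ has rank at most $n$. By (\ref{eq:filters}), there is a number $\kappa=C_R\varrho$ such that $|G_{\nu\nu}-\langle\ts X,\ts B_\nu\rangle|\le\kappa$ for all $\nu$, and $|G_{\nu\nu'}|\le\kappa$ for far pairs.

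Call $\nu$ \emph{large} if $|\langle\ts X,\ts B_\nu\rangle|>(n+1)\kappa$. Any $n+1$ pairwise far large indices would give a strictly diagonally dominant submatrix of $G$, of rank $n+1$. So a maximal family of pairwise far large indices has at most $n$ members, and there are at most $n(8Q)^R$ large indices.

Let $\Lambda_X$ collect the large indices for all choices of windows, of which there are at most $C_R\log^RM$. There are at most $C_RM$ remaining coefficients, each of modulus at most $(M+1)\kappa$. This proves (b). \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{Schmidt} R.~O. Schmidt, ``Multiple emitter location and signal parameter estimation,'' \emph{IEEE Trans. Antennas Propag.}, vol.~34, 1986.

\bibitem{Barabell} A.~J. Barabell, ``Improving the resolution performance of eigenstructure-based direction-finding algorithms,'' in \emph{Proc. IEEE ICASSP}, 1983.

\bibitem{Kunis} S.~Kunis, T.~Peter, T.~R\"omer, and U.~von der Ohe, ``A multivariate generalization of Prony's method,'' \emph{Linear Algebra Appl.}, vol.~490, 2016.

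\bibitem{Mourrain} B.~Mourrain, ``Polynomial-exponential decomposition from moments,'' \emph{Found. Comput. Math.}, vol.~18, 2018.

\bibitem{Liao} W.~Liao, ``MUSIC for multidimensional spectral estimation: stability and super-resolution,'' arXiv:1511.02727, 2015.

\bibitem{FL} A.~Fannjiang and W.~Li, ``Multidimensional Gradient-MUSIC: A global nonconvex optimization framework for optimal resolution,'' arXiv:2603.27379, 2026.

\bibitem{SDBC} S.~Sahnoun, E.-H. Djermoune, D.~Brie, and P.~Comon, ``A simultaneous sparse approximation method for multidimensional harmonic retrieval,'' arXiv:1507.02075, 2015.

\bibitem{Elvira} C.~Elvira, R.~Gribonval, C.~Soussen, and C.~Herzet, ``When does OMP achieve exact recovery with continuous dictionaries?'' arXiv:1904.06311, 2019.

\bibitem{CKPS} X.~Chen, D.~M. Kane, E.~Price, and Z.~Song, ``Fourier-sparse interpolation without a frequency gap,'' in \emph{Proc. IEEE FOCS}, 2016.

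\bibitem{Cai} D.~Cai, X.~Chen, X.~Shao, and Y.~Wang, ``Improved algorithms for learning Fourier-sparse signals,'' arXiv:2608.06385, 2026.

\bibitem{Ostrovskii} D.~M. Ostrovskii, ``Near-optimal and tractable estimation under shift-invariance,'' arXiv:2411.03383, 2024.

\bibitem{AAK} V.~M. Adamyan, D.~Z. Arov, and M.~G. Krein, ``Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur--Takagi problem,'' \emph{Math. USSR-Sb.}, vol.~15, 1971.

\bibitem{BM} G.~Beylkin and L.~Monz\'on, ``On approximation of functions by exponential sums,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~19, 2005.

\bibitem{ACH} F.~Andersson, M.~Carlsson, and M.~V. de Hoop, ``Nonlinear approximation of functions in two dimensions by sums of exponential functions,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~29, 2010.

\bibitem{Skoda} H.~Skoda, ``Application des techniques $L^2$ \`a la th\'eorie des id\'eaux d'une alg\`ebre de fonctions holomorphes avec poids,'' \emph{Ann. Sci. \'Ecole Norm. Sup. (4)}, vol.~5, pp.~545--579, 1972.

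\bibitem{Lech} C.~Lech, ``Note on multiplicities of ideals,'' \emph{Ark. Mat.}, vol.~4, 1960.

\bibitem{BS} J.~Brian\c{c}on and H.~Skoda, ``Sur la cl\^oture int\'egrale d'un id\'eal de germes de fonctions holomorphes en un point de $\mathbb C^n$,'' \emph{C. R. Acad. Sci. Paris S\'er. A}, vol.~278, 1974.

\bibitem{EK} A.~Edelman and E.~Kostlan, ``How many zeros of a random polynomial are real?'' \emph{Bull. Amer. Math. Soc.}, vol.~32, 1995.

\bibitem{SZ} B.~Shiffman and S.~Zelditch, ``Distribution of zeros of random and quantum chaotic sections of positive line bundles,'' \emph{Comm. Math. Phys.}, vol.~200, 1999.

\bibitem{DGM} I.~Daubechies, A.~Grossmann, and Y.~Meyer, ``Painless nonorthogonal expansions,'' \emph{J. Math. Phys.}, vol.~27, 1986.

\bibitem{Israel} A.~Israel, ``The eigenvalue distribution of time-frequency localization operators,'' arXiv preprint, 2015.

\bibitem{TMV} S.~Telen, B.~Mourrain, and M.~Van Barel, ``Solving polynomial systems via truncated normal forms,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~39, 2018.

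\end{thebibliography}
\end{document}
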